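# The Limits of Pointwise Qualification Conditions in Nonconvex Subdifferential Calculus

Claude

*Autonomous unpublished manuscript*

In a separable Hilbert space, consider the measurable, rotation invariant conditions that require two compact sets of generalized normals, of any kind, to be disjoint. We also allow $\sigma$-compact sets when the condition is stable under small rotations. We find the weakest such condition that guarantees transversality. It improves on the classical hypothesis, but still forces one of the two sets to be sequentially normally compact. We also show that in no infinite dimensional separable Banach space can transversality of closed sets be decided from countably many measurable local invariants.

*Keywords:* Nonsmooth analysis, normal cones, subdifferentials, coderivatives, extremal principle, transversality, normal compactness, Baire category

*2020 Mathematics Subject Classification:* 49J52, 49J53, 46B20, 03E15

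## 1. Introduction

In finite dimensional spaces the intersection, sum and chain rules all rest on one hypothesis: two limiting normal cones should contain no opposite rays. Its appeal is that it is *pointwise*. One computes a cone for each set separately, at a single point, and compares the answers. Borwein and Zhu [4] showed by convex examples that this hypothesis is insufficient in infinite dimensions. There are two established remedies. One may also require one of the sets to be compactly epi-Lipschitzian or sequentially normally compact (see [2, 3, 5, 14], and [13] for a recent directional variant). Or one may abandon the pointwise form and assume an estimate involving both sets on a whole neighborhood (see [1, 8, 11, 12, 15]).

The examples in [4] concern the known normal cones, and leave open whether those cones are to blame. A weak limit discards much of the information in a sequence of normals. Could a richer limiting object, perhaps living in another space, give a pointwise calculus with no compactness hypothesis? We answer this for two broad classes of conditions.

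Our main result, Theorem 3.2, concerns measurable conditions in separable Hilbert space that ask two sets of generalized normals to be disjoint. These sets may be compact, or $\sigma$-compact if the condition is stable. In generic position, no such condition that guarantees transversality does better than comparing the weak limits of *unit* normals. Section 4 carries this over to functions and multifunctions.

We then allow conditions of any logical form, based on measurable local invariants. For convex sets in Hilbert space the classical hypothesis is the weakest rotation invariant, monotone one (Theorem 5.3). For closed sets no exact criterion exists in any infinite dimensional separable Banach space (Theorem 6.1). Convex sets suffice to show this when the space has a quotient with an unconditional basis, but not in the dual of the Gowers–Maurey space (Theorem 6.2). We know of no earlier results that bound all conditions of these kinds.

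We begin with notation. All spaces are real and separable, $B$ is the closed unit ball, and $H$ is an infinite dimensional Hilbert space. The reference point is always the origin, and $\mathcal F(X)$ is the class of closed subsets of a Banach space $X$ that contain it. The Fréchet normal cone $N_F(S,x)$ at $x\in S$ consists of those $x^*$ with $\langle x^*,y-x\rangle\le o(\|y-x\|)$ for $y\in S$.

**Definition 1.1.** Let $S\in\mathcal F(X)$. The *limiting normal cone* $N(S)$ is the set of weak-star limits of sequences $x_k^*\in N_F(S,x_k)$ with $x_k\to0$. Such a sequence, convergent or not, is a *normal sequence* of $S$ if its terms have norm one. Put
$$A_m(S):=\{x^*\in N_F(S,x): x\in S,\ \|x\|<1/m,\ \|x^*\|=1\},\qquad L(S):=\bigcap_m \operatorname{cl}^*A_m(S).$$

The dual ball is weak-star compact and metrizable. Hence $L(S)$ is weak-star compact and consists of the weak-star limits of normal sequences. Normalizing shows that $N(S)=\{0\}\cup \mathbb R_+L(S)$. The set $S$ is *sequentially normally compact* (SNC) if $0\notin L(S)$. This agrees with the usual definition [14] when $X^*$ is separable. The *classical hypothesis* is
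$$N(S)\cap(-N(T))=\{0\},\quad\text{and } S \text{ or } T \text{ is SNC}.\tag{C}$$

**Definition 1.2.** Sets $S,T\in\mathcal F(X)$ are *transversal* if there are $\kappa,\delta>0$ such that
$$d\big(x,(S-a)\cap(T-b)\big)\le\kappa\big(d(x,S-a)+d(x,T-b)\big)\quad\text{for all }x,a,b\in\delta B.\tag{1.1}$$
The origin is a *local extremal point* of $(S,T)$ if $S\cap(T-a_k)\cap\delta B=\emptyset$ for some $\delta>0$ and some sequence $a_k\to0$.

**Definition 1.3.** A family $(S_p)$ of closed sets, indexed by a Polish space, is *lower semicontinuous* if $\{p:S_p\cap V\ne\emptyset\}$ is open for each open $V$. A map $\varphi$ from a class of closed sets to a separable metric space is *measurable* if $p\mapsto\varphi(S_p)$ is Baire measurable for every such family in the class. That is, preimages of open sets have the Baire property.

Spaces of compact sets carry the Hausdorff metric, with $\emptyset$ as an isolated point.

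**Remark 1.4.** (a) Transversality gives $0\in\operatorname{int}((S\cap B)-(T\cap B))$ and excludes local extremality. For convex sets, the Robinson–Ursescu theorem [8] shows that transversality, nonextremality and $0\in\operatorname{int}(S-T)$ are equivalent.

(b) We judge a qualification condition by whether it guarantees transversality, since that is exactly what (C) expresses in finite dimensions. The intersection formula alone can hold for other reasons, such as polyhedrality. Our optimality statements do not concern those.

(c) The category arguments below descend from standard ones for the relation of eventual equality of sequences [7, 10].

## 2. Calculus for normal cones

We use the following known results.

**Theorem 2.1.** *Let $X^*$ be separable and let $S,T\in\mathcal F(X)$.*

(a) ([11, 12]) *$S$ and $T$ are transversal if and only if, for some $m$,*
$$\inf\{\|s+t\|:s\in A_m(S),\ t\in A_m(T)\}>0.$$
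*Equivalently, they have no normal sequences $(s_k)$ and $(t_k)$ with $\|s_k+t_k\|\to0$.*

(b) ([15, Chapter 6]) *If they are transversal then $N(S\cap T)\subset N(S)+N(T)$.*

In finite dimensions (a) says that (C) is equivalent to transversality. In general it suggests keeping the lengths of the weak-star limits, rather than passing to cones. This gives the condition
$$L(S)\cap(-L(T))=\emptyset.\tag{L}$$

**Proposition 2.2.** *Let $X^*$ be separable. Then* (C) *implies* (L), *and* (L) *implies transversality. For convex sets* (C) *and* (L) *are equivalent. The map $L$, with values among the weak-star compact subsets of the dual ball, is measurable.*

**Proof.** A common element of $L(S)$ and $-L(T)$ violates the first part of (C) if it is nonzero, and the second part if it is zero. If $S$ and $T$ are not transversal, a weak-star convergent subsequence of the normals in Theorem 2.1(a) violates (L). For convex sets, (L) gives $0\in\operatorname{int}(S-T)$ and hence the first part of (C). It always gives the second part.

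Let $(S_p)$ be lower semicontinuous. The Kuratowski–Ryll-Nardzewski theorem provides Borel maps $\sigma_j$ with $\{\sigma_j(p)\}_j$ dense in $S_p$. Then $x\in S_p$ and $x^*\in N_F(S_p,x)$ hold exactly when $\inf_j\|\sigma_j(p)-x\|=0$ and
$$\forall i\ \exists l\ \forall j:\quad \|\sigma_j(p)-x\|<1/l\ \Rightarrow\ \langle x^*,\sigma_j(p)-x\rangle\le\|\sigma_j(p)-x\|/i .$$
This is a Borel relation. Quantifying over sequences shows that $\{p:L(S_p)\cap V\neq\emptyset\}$ is analytic for each weak-star open $V$, so it has the Baire property. The sets $\{K:K\cap V\ne\emptyset\}$ generate the Borel sets in the space of compact sets, and measurability follows. $\square$

**Example 2.3.** Condition (L) is strictly weaker than (C). In $\mathbb R\times H$ let
$$S:=\{(r,x):r\le\|x\|\},\qquad T:=\{(r,x):r\ge0\}.$$
The unit Fréchet normals to $S$ are the vectors $(1,-x/\|x\|)/\sqrt2$, taken at the points $(\|x\|,x)$ with $x\ne0$. Thus
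$$L(S)=\{(1,w)/\sqrt2:\|w\|\le1\},\qquad L(T)=\{(-1,0)\}.$$
So (L) holds, although $(1,0)\in N(S)\cap(-N(T))$.

## 3. The optimal qualification condition

We now show that in Hilbert space this improvement is the last one available. Let $\mathbb G$ be the group of orthogonal operators on $H$, which we call *rotations*. It is a Polish group in the strong operator topology. Fix classes $\mathcal S,\mathcal T\subset\mathcal F(H)$ that are closed under rotations. They might consist of all closed sets, of convex sets, or only of subspaces.

**Definition 3.1.** A *normal test* on $\mathcal S\times\mathcal T$ consists of a separable metric space $\Omega$ and compact sets $K_n(S),K_n'(T)\subset\Omega$, given for $S\in\mathcal S$, $T\in\mathcal T$ and $n\in\mathbb N$. The pair $(S,T)$ *passes* if
$$\Big(\bigcup_nK_n(S)\Big)\cap\Big(\bigcup_nK'_n(T)\Big)=\emptyset .$$
The test is called

- *measurable* if all the maps $K_n$ and $K_n'$ are measurable;
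- *compact* if these maps do not depend on $n$;
- *sound* if every pair that passes is transversal, and *exact* if the converse also holds;
- *invariant* if $(US,UT)$ passes whenever $(S,T)$ passes and $U\in\mathbb G$;
- *stable* if, whenever $(S,T)$ passes, there is $\varepsilon>0$ such that $(US,T)$ passes for all $U\in\mathbb G$ with $\|U-I\|<\varepsilon$.

Nothing is assumed about how these generalized normals are produced, or about their relation to $H$.

The format includes the usual condition for any cones that are countable unions of weakly compact sets, such as the limiting and Clarke cones. Give $H$ the norm $\sum_j2^{-j}|\langle x,h_j\rangle|$, where $(h_j)$ is an orthonormal basis, and delete the origin from the cones. A side condition "$S$ or $T$ has property P" is expressed by one extra isolated point, assigned to the sets that lack P. The format also admits compact sets of Young measures or defect measures generated by normal sequences.

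Condition (L) is a compact, invariant test. By Proposition 2.2 it is measurable and sound. It is stable because disjoint weakly compact sets are a positive distance apart.

**Theorem 3.2.** *Consider a sound, measurable normal test on $\mathcal S\times\mathcal T$ that is either compact or stable. If $(S,T)\in\mathcal S\times\mathcal T$ violates* (L), *then*
$$\{U\in\mathbb G:(US,UT)\text{ passes}\}$$
*is meager in $\mathbb G$. In particular this holds whenever neither $S$ nor $T$ is SNC.*

**Corollary 3.3.** (a) *Among the sound, measurable, invariant normal tests that are compact or stable,* (L) *is the weakest: a pair that passes any of them satisfies* (L).

(b) *There is no exact measurable normal test on the closed subspaces of $H$, and hence none on a larger class.*

**Proof.** Part (a) holds because $\mathbb G$ is not meager in itself. By Theorem 2.1(a), an exact test is invariant and stable. Let $M$ be a closed subspace of infinite dimension and codimension. Then $(M,M^\perp)$ is transversal, but $0\in L(M)\cap L(M^\perp)$. An exact measurable test would therefore contradict (a). $\square$

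To prove the theorem we turn a pair that passes, plane by plane, until it contains infinitely many vanishing angles as in [4, Example 2.2]. The next lemma lets us do this without ever failing the test.

Write $\mathbb T:=\mathbb R/2\pi\mathbb Z$. Let $\tau^{(m)}\in\mathbb T^{\mathbb N}$ be the sequence with $m$ zeros followed by the constant $\tau$.

**Lemma 3.4.** *Let $P$ be a Polish space and $O\subset P\times\mathbb T^{\mathbb N}$ a nonempty $G_\delta$ set. Suppose that for each $(p,\theta)\in O$ there is $\varepsilon>0$ such that $(p,\theta+\tau^{(m)})\in O$ for all $m$ and all rational $\tau$ with $|\tau|<\varepsilon$. Then, for some $(p,\theta)\in O$, every point of $\mathbb T$ is a cluster point of $(\theta_k)$.*

**Proof.** We work in the Polish space $O$. For each arc $J$ in a countable base of $\mathbb T$, put
$$D_J:=\{(p,\theta)\in O:\theta_k\in J\text{ for infinitely many }k\}.$$
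This is an intersection of open sets $V_n$. Each closed set $\overline{D_J}\setminus V_n$ has empty interior, because a nonempty open subset of $\overline{D_J}$ meets $D_J$. So $\overline{D_J}\setminus D_J$ is meager. By Baire's theorem there is $(p,\theta)\in O$ such that, for every $J$,
$$(p,\theta)\in\overline{D_J}\ \Longrightarrow\ (p,\theta)\in D_J.\tag{3.1}$$

Take $\varepsilon$ for this point, and let $\Gamma$ be the nonempty closed set of cluster points of $(\theta_k)$. Let $\gamma\in\Gamma$, let $\tau$ be rational with $|\tau|<\varepsilon$, and let $J$ contain $\gamma+\tau$. The points $(p,\theta+\tau^{(m)})$ lie in $D_J$ and converge to $(p,\theta)$ as $m\to\infty$. By (3.1), $(p,\theta)\in D_J$. Since $J$ was arbitrary, $\gamma+\tau\in\Gamma$.

As $\Gamma$ is closed, it follows that $\Gamma+(-\varepsilon,\varepsilon)\subset\Gamma$. Hence $\Gamma=\mathbb T$. $\square$

**Proof of Theorem 3.2.** Take normal sequences $(s_k)$ of $S$ and $(t_k)$ of $T$ that converge weakly to $v$ and $-v$. If $\|v\|=1$ they converge in norm. Then no pair $(US,UT)$ is transversal, and none passes. We may therefore suppose that $\alpha:=\sqrt{1-\|v\|^2}>0$.

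*Step 1: a family of rotations.* The sequences $s_k-v$ and $-t_k-v$ are weakly null, and their norms tend to $\alpha$. Select terms from them alternately, each almost orthogonal to $v$ and to the earlier choices, and apply the Gram–Schmidt process. After relabeling we have an orthonormal system $\{e_k,f_k:k\in\mathbb N\}$, orthogonal to $v$, with
$$\|s_k-v-\alpha e_k\|\to0,\qquad\|t_k+v+\alpha f_k\|\to0 .$$

For $\theta\in\mathbb T^{\mathbb N}$ define $R_\theta\in\mathbb G$ by
$$R_\theta e_k=\cos\theta_k\,e_k+\sin\theta_k\,f_k,\qquad R_\theta f_k=-\sin\theta_k\,e_k+\cos\theta_k\,f_k,$$
and let $R_\theta$ be the identity on the orthogonal complement of the system. Then $\theta\mapsto R_\theta$ is a continuous homomorphism, $R_\theta v=v$, and $\|R_{\tau^{(m)}}-I\|\le|\tau|$.

Along any subsequence on which $\theta_k\to\pi/2$ we have $\|R_\theta s_k+t_k\|\to0$. Theorem 2.1(a) and soundness give
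$$\text{if }\pi/2\text{ is a cluster point of }(\theta_k),\text{ then }(UR_\theta S,UT)\text{ fails for every }U\in\mathbb G.\tag{3.2}$$

*Step 2: a set of continuity.* The families $(US)$ and $(UT)$, indexed by $\mathbb G$, are lower semicontinuous. A Baire measurable map from a Polish space to a separable metric space has a continuous restriction to some dense $G_\delta$ set [10, Theorem 8.38]. So there is a dense $G_\delta$ set $C\subset\mathbb G$ on which all the maps $U\mapsto K_n(US)$ and $U\mapsto K_n'(UT)$ have continuous restrictions.

Let $\Delta$ be the countable group generated by the sequences $\tau^{(m)}$ with $\tau\in\mathbb Q\cup\{\pi/2\}$. Replacing $C$ by $\bigcap_{\delta\in\Delta}CR_\delta$, we arrange that
$$CR_\delta=C\qquad(\delta\in\Delta).\tag{3.3}$$
It suffices to show that $(U_0S,U_0T)$ fails for every $U_0\in C$. Suppose that one such pair passes.

*Step 3: the contradiction.* Define
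$$O_0:=\{(U,\theta):U\in C,\ UR_\theta\in C\},\qquad O:=\{(U,\theta)\in O_0:(UR_\theta S,UT)\text{ passes}\}.$$
The set $O_0$ is $G_\delta$ in $\mathbb G\times\mathbb T^{\mathbb N}$. Disjointness of compact sets is an open condition. Hence each requirement
$$K_n(UR_\theta S)\cap K'_l(UT)=\emptyset$$
defines a relatively open subset of $O_0$. Thus $O$ is a $G_\delta$ set, and it contains $(U_0,0)$.

If the test is compact, $O$ is relatively open in $O_0$. By (3.3) the points $(U_0,(\pi/2)^{(m)})$ lie in $O_0$, and they converge to $(U_0,0)$. So they eventually lie in $O$, contrary to (3.2).

If the test is stable, take $(U,\theta)\in O$ and the $\varepsilon$ belonging to the pair $(UR_\theta S,UT)$. For rational $|\tau|<\varepsilon$, the rotation $V:=UR_{\tau^{(m)}}U^{-1}$ satisfies
$$\|V-I\|<\varepsilon,\qquad VUR_\theta S=UR_{\theta+\tau^{(m)}}S .$$
Together with (3.3) this gives $(U,\theta+\tau^{(m)})\in O$ for all $m$. Lemma 3.4 now provides a point of $O$ whose sequence of angles clusters at $\pi/2$. This again contradicts (3.2). $\square$

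Meager sets form a $\sigma$-ideal, so the conclusion persists if a pair need only pass one of countably many such tests. The following examples show that stability, $\sigma$-compactness and measurability each play a role.

**Example 3.5.** Let $(\Omega,\rho)$ be the unit ball of the operators on $H$, with a metric for its compact weak operator topology. For closed subspaces $S,T$ with orthogonal projections $P_S,P_T$, put
$$K_n(S):=\{I-P_S\},\qquad K_n'(T):=\{A\in\Omega:\rho(A,P_T)\ge1/n\}.$$
A pair passes exactly when $T=S^\perp$. This test is measurable, sound and invariant, and some pairs that violate (L) pass it. It is neither compact nor stable.

**Example 3.6.** In the Polish space $H^{\mathbb N}$ consider the closed sets
$$\prod_m\operatorname{cl}\big(A_m(S)+\tfrac1mB\big),\qquad\prod_m\operatorname{cl}\big(-A_m(T)+\tfrac1mB\big).$$
By Theorem 2.1(a) they are disjoint exactly when $S$ and $T$ are transversal. So an exact criterion exists if whole sequences are retained. Corollary 3.3(b) says that this information cannot be measurably compressed into $\sigma$-compact sets.

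**Example 3.7.** Assume the continuum hypothesis. Write $\mathcal F(H)=\{S_\xi:\xi<\omega_1\}$ and choose distinct real numbers $p_\xi,q_\xi$. To $S_\xi$, as first member of a pair, assign $q_\xi$ and all $p_\eta$ with $\eta\le\xi$ for which $(S_\xi,S_\eta)$ is not transversal. To $S_\eta$, as second member, assign $p_\eta$ and all $q_\xi$ with $\xi\le\eta$ for which that pair is not transversal. These countable sets form an exact test, which is necessarily nonmeasurable.

## 4. Calculus for subdifferentials and coderivatives

Let $Y$ and $Z$ have separable duals. Let $F:H\to2^Y$ and $G:H\to2^Z$ have closed graphs containing the origin. We identify multifunctions with their graphs, and put $UF:=F\circ U^{-1}$ for $U\in\mathbb G$. Coderivative sum and chain rules are obtained from the intersection rule for sets of the form
$$\widetilde F:=\{(x,y,z):y\in F(x)\},\qquad\widetilde G:=\{(x,y,z):z\in G(x)\};$$
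see [14, 15]. Call $F$ and $G$ *transversal* if these two sets are.

A *normal sequence* of $F$ is a sequence of unit vectors $s_k\in H$ for which there are $w_k\to0$ and $y_k^*$ with
$$(s_k,y_k^*)\in N_F(\operatorname{graph}F,w_k),\qquad\|y_k^*\|\to0 .$$
Let $L(F)$ be the set of weak limits of such sequences. Then $0\notin L(F)$ is the *partial* sequential normal compactness of [14].

**Theorem 4.1.** *The condition $L(F)\cap(-L(G))=\emptyset$ is a sound, measurable, compact, stable and invariant test for multifunctions. Theorem 3.2 and Corollary 3.3*(a) *hold for multifunctions, with this condition in place of* (L).

**Proof.** Fréchet normals to $\widetilde F$ and $\widetilde G$ have the forms $(s,y^*,0)$ and $(t,0,z^*)$, where $(s,y^*)$ and $(t,z^*)$ are normal to the graphs. A sequence of their sums tends to zero exactly when $s+t$, $y^*$ and $z^*$ do. By Theorem 2.1(a), transversality therefore fails exactly when $F$ and $G$ have normal sequences with $\|s_k+t_k\|\to0$.

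The listed properties of the test now follow as for sets. Moreover, $(UF)_{U\in\mathbb G}$ is lower semicontinuous, and $U$ carries normal sequences of $F$ to those of $UF$. The proof of Theorem 3.2 used only these two facts and the criterion just stated. $\square$

For a lower semicontinuous $f:H\to\mathbb R\cup\{+\infty\}$ with $f(0)=0$, write $L(f)$ for the set attached to $x\mapsto[f(x),+\infty)$. The subdifferentials $\partial f(0)$ and $\partial^\infty f(0)$ consist of the $x^*$ with $(x^*,-\lambda)\in N(\operatorname{epi}f)$, for $\lambda=1$ and $\lambda=0$ respectively. Thus $\partial^\infty f(0)=\{0\}\cup\mathbb R_+L(f)$. The sum rule recalled in [4, Theorem 2.1] takes the following form.

**Corollary 4.2.** *Let $f,g$ be lower semicontinuous on $H$, with $f(0)=g(0)=0$ and $L(f)\cap(-L(g))=\emptyset$. Then*
$$\partial(f+g)(0)\subset\partial f(0)+\partial g(0),\qquad\partial^\infty(f+g)(0)\subset\partial^\infty f(0)+\partial^\infty g(0).$$

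**Proof.** Let $(x^*,-\lambda)$ be a weak limit of Fréchet normals $(x_k^*,-\lambda_k)$ to $\operatorname{epi}(f+g)$ at points $(x_k,r_k)\to0$. Put $y_k:=f(x_k)$ and $z_k:=r_k-y_k\ge g(x_k)$. Lower semicontinuity and $y_k+z_k\to0$ force $y_k,z_k\to0$.

Let $F$ and $G$ be the epigraphical multifunctions. The map $(x,y,z)\mapsto(x,y+z)$ sends $\widetilde F\cap\widetilde G$ into $\operatorname{epi}(f+g)$. So $(x_k^*,-\lambda_k,-\lambda_k)$ is a Fréchet normal to this intersection at $(x_k,y_k,z_k)$. By Theorems 4.1 and 2.1(b),
$$(x^*,-\lambda,-\lambda)\in N(\widetilde F)+N(\widetilde G).$$
Taking $\lambda=1$ and $\lambda=0$ gives the two inclusions. $\square$

## 5. The extremal principle for convex sets

A pointwise condition need not be a statement about disjointness. It could ask that a sum of cones be closed, or involve tangent cones and second order objects. To cover such conditions we restrict only the information that they use.

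**Definition 5.1.** A *pointwise invariant* is a measurable map $\varphi$ from a subclass of $\mathcal F(X)$ to a separable metric space, such that $\varphi(S)=\varphi(S')$ whenever $S$ and $S'$ coincide near $0$.

When $X^*$ is separable, $L$ is an example. Countably many pointwise invariants can be combined into one.

**Lemma 5.2.** *Let $\varphi$ be a pointwise invariant, and let $(S_A)$ be a lower semicontinuous family in its domain, indexed by the Cantor space of sets $A\subset\mathbb N$. Suppose that a finite change in $A$ does not alter $S_A$ near $0$. Then $\varphi(S_A)=\varphi(S_{A^c})$ for some $A$ such that both $A$ and its complement $A^c$ are infinite.*

**Proof.** Under $A\mapsto\varphi(S_A)$, the preimage of an open set has the Baire property and is invariant under finite changes. By the topological zero-one law [10, Theorem 8.46] it is meager or comeager. Applying this to a countable base shows that the map is constant on a comeager set. Complementation is a homeomorphism, so comeager many $A$ have the required properties. $\square$

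**Theorem 5.3.** *Let $\varphi$ be a pointwise invariant on the convex sets in $\mathcal F(H)$. Let $Q$ be a class of pairs of such sets, and suppose that*

(i) *whether $(S,T)\in Q$ depends only on $(\varphi(S),\varphi(T))$;*

(ii) *$Q$ is preserved by simultaneous rotation of the two sets;*

(iii) *$Q$ is monotone, that is, preserved when either convex set is enlarged;*

(iv) *$0$ is not a local extremal point of any pair in $Q$.*

*Then every pair in $Q$ satisfies* (C). *Conversely, the convex pairs satisfying* (C) *have properties* (i)–(iv) *with $\varphi=L$.*

**Proof.** We first show that a convex set $S$ fails to be SNC exactly when
$$\eta_k:=\sup_{x\in S\cap B}\langle u_k,x\rangle\to0\quad\text{for some weakly null unit vectors }u_k.\tag{5.1}$$
A unit normal at $x_k$ has supremum at most $\|x_k\|$ over $S$, which proves necessity. Given (5.1), choose $r_k\in(0,1]$ with $r_k\to0$ and $\eta_k/r_k\to0$. Let $x_k$ be the projection of $r_ku_k$ on $S$. Then $\|x_k\|\le r_k$ and
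$$\|x_k\|^2\le r_k\langle u_k,x_k\rangle\le r_k\eta_k .$$
So $x_k/r_k\to0$. The normals $u_k-x_k/r_k$ at $x_k$ show that $0\in L(S)$.

It follows that SNC passes to larger convex sets. Since normal cones shrink when convex sets grow, Proposition 2.2 gives the converse assertion of the theorem.

Now let $(S,T)\in Q$. By (iv), $0\in\operatorname{int}(S-T)$, so $N(S)\cap(-N(T))=\{0\}$. Suppose that neither set is SNC. By (i) we may replace the sets by their intersections with $B$.

Fix an orthonormal sequence $(e_n)$ with infinite dimensional orthogonal complement, and put
$$C_A:=\{x:\langle e_n,x\rangle\le2^{-n}\text{ for all }n\in A\}.$$
A finite change in $A$ does not alter $C_A$ near $0$. If $x\in C_A$, then $x-\sum_{n>m}\langle e_n,x\rangle e_n$ belongs to $C_{A'}$ whenever $A'$ agrees with $A$ up to $m$. So the family is lower semicontinuous. Lemma 5.2 gives an infinite $A$, with infinite complement, such that $\varphi(-C_A)=\varphi(-C_{A^c})$.

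By (5.1), there are unit vectors orthogonal to any given finite set whose supremum over $S$ is arbitrarily small. The same holds for $T$. We can therefore choose an orthonormal sequence $(u_n)$ with
$$\sup_S\langle u_n,\cdot\rangle\le2^{-n}\quad(n\in A),\qquad\sup_T\langle-u_n,\cdot\rangle\le2^{-n}\quad(n\notin A).$$
Setting aside one further orthogonal vector at each step makes its orthogonal complement infinite dimensional. Choose $U\in\mathbb G$ with $Uu_n=e_n$ for all $n$. Then $US\subset C_A$ and $UT\subset-C_{A^c}$.

Properties (ii) and (iii) give $(C_A,-C_{A^c})\in Q$, and then (i) gives $(C_A,-C_A)\in Q$. But $C_A+C_A$ is not a neighborhood of $0$. This contradicts (iv). $\square$

## 6. Generalizations

The optimality theorems depend on the abundance of rotations, and we do not claim them outside Hilbert space. The nonexistence of an exact pointwise criterion is more general.

### 6.1. Examples in every infinite dimensional separable space

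In finite dimensions the invariant $L$ decides transversality. Part (a) below therefore characterizes finite dimensionality among separable spaces. Part (b) shows that the failure in [4, Example 2.10] can escape any given pointwise invariant.

**Theorem 6.1.** *Let $X$ be an infinite dimensional separable Banach space.*

(a) *For every pointwise invariant $\varphi$ on $\mathcal F(X)$ there are sets $S,T$ with $\varphi(S)=\varphi(T)$, such that $(S,T)$ is transversal and $(S,S)$ is not.*

(b) *For every pointwise invariant $\varphi$ on the convex sets in $\mathcal F(X)$ there are symmetric convex sets $S,T$ and a line $\ell$ through $0$ such that $\varphi(S)=\varphi(T)$, $N(S)=N(T)=\{0\}$, and*
$$N(S\cap\ell)=N(S)+N(\ell),\qquad N(T\cap\ell)\not\subset N(T)+N(\ell).$$
*If $X$ has an infinite dimensional quotient with an unconditional basis, one can also arrange that $(S,T)$ is transversal while $0$ is a local extremal point of $(S,S)$.*

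**Proof.** (a) A basic sequence and the Hahn–Banach theorem give unit vectors $e_n$ and functionals $g_n$ with $g_n(e_m)=\delta_{nm}$ and $\|g_n\|\le M$, where $M\ge1$. For $n\ge1$ put
$$c_n:=4^{-n}e_1,\qquad r_n:=4^{-n-1},\qquad\varepsilon_n:=1/(n+5),$$
$$h_n(x):=\varepsilon_n(r_n-\|x-c_n\|)-|g_n(x-c_n)|.$$
The open set $W_n:=\{h_n>0\}$ is a thin lens inside $c_n+r_nB$. These balls are pairwise disjoint and miss $0$. Define
$$S_A:=X\setminus\bigcup_{n\in A}W_n,\qquad h_A:=\max\Big\{0,\ \sup_{n\in A}h_n\Big\}.$$
The function $h_A$ is $(M+1)$-Lipschitz and vanishes exactly on $S_A$.

Each point lies in at most one lens, so $(S_A)$ is lower semicontinuous. A finite change in $A$ has no effect near $0$. Take $A$ from Lemma 5.2, and put $S:=S_A$ and $T:=S_{A^c}$.

To prove transversality, fix $a,b$ and let $\psi(x):=h_A(x+a)+h_{A^c}(x+b)$. Suppose $\psi(x)>0$. By symmetry we may assume that $x+a\in W_n$ with $n\in A$. Move $x$ a small distance $\tau$ along whichever of $\pm e_n$ increases $|g_n(x+a-c_n)|$. The first term of $\psi$ falls by at least $5\tau/6$. The second rises by at most $\tau/6$, since $g_m(e_n)=0$ for $m\notin A$.

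Hence a point $x'$ can minimize $\psi+\frac12\|\cdot-x'\|$ only if $\psi(x')=0$. Ekeland's principle gives $d(x,\{\psi=0\})\le2\psi(x)$ for all $x$. This proves (1.1) with $\kappa=2(M+1)$.

For the pair $(S,S)$, take $n\in A$ and put
$$\rho:=\varepsilon_nr_n,\qquad a:=c_n+(1-3\varepsilon_n)\rho e_n,\qquad b:=c_n-(1-3\varepsilon_n)\rho e_n .$$
Since $c_n\pm\rho e_n\in S$, both $d(0,S-a)$ and $d(0,S-b)$ are at most $3\varepsilon_n\rho$.

Let $\|z\|\le\rho/M$. If $g_n(z)\le0$, then
$$|g_n(z+a-c_n)|\le(1-3\varepsilon_n)\rho,\qquad\|z+a-c_n\|\le2\rho,$$
so $h_n(z+a)\ge\varepsilon_n\rho>0$. If $g_n(z)\ge0$, the same calculation gives $h_n(z+b)>0$. Thus $d(0,(S-a)\cap(S-b))\ge\rho/M$. Since $a,b\to0$ as $n\to\infty$, inequality (1.1) would give $1/M\le6\kappa\varepsilon_n$ for all large $n\in A$. This is impossible.

(b) By Johnson and Rosenthal [9], there is a bounded linear surjection $q$ of $X$ onto a space with a normalized Schauder basis $(y_n)_{n\ge1}$. Choose the quotient and its basis to be unconditional if possible. Let $g_n(x)$ be the $n$th coordinate of $qx$, and put
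$$S_A:=\{x:|g_n(x)|\le4^{-n}\text{ for all }n\in A\}.$$
By the open mapping theorem, each $x\in S_A$ is a limit of lifts of the partial sums of $qx$. A lift of the $m$th partial sum lies in $S_{A'}$ whenever $A'$ agrees with $A$ up to $m$. So the family is lower semicontinuous, and Lemma 5.2 applies. For the resulting $A$, put $S:=S_A$ and $T:=S_{A^c}$.

Both sets are symmetric and have dense span, so their normal cones are trivial. Choose $v$ with $qv=\sum_{n\notin A}2^{-n}y_n$, and let $\ell:=\mathbb Rv$. Then $\ell\subset S$ and $T\cap\ell=\{0\}$. This proves the two assertions about the intersection rule.

Next choose $w$ with $qw=\sum_{n\in A}2^{-n}y_n$. No nonzero multiple of $w$ lies in $S-S$, so $0$ is a local extremal point of $(S,S)$. If the basis is unconditional, splitting the expansion of $qx$ over $A$ and $A^c$ shows that $S-T=X$. So $(S,T)$ is transversal. $\square$

### 6.2. A space in which the classical hypothesis is exact for convex sets

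A theme of [4] is that convex sets already display most of the pathology of the subject. The last assertion of Theorem 6.1 is an exception, because it does need a hypothesis on the space.

**Theorem 6.2.** *Let $X$ be the dual of the reflexive Gowers–Maurey space $E$. Two convex sets in $\mathcal F(X)$ are transversal if and only if they satisfy* (C).

The space $E$ of [6] has a monotone basis, and successive blocks satisfy
$$\|x_1+\dots+x_N\|\ge\frac{\|x_1\|+\dots+\|x_N\|}{\log_2(N+1)}.\tag{6.1}$$
An *$\ell_{1+}^n$-average with constant $c$* is a unit vector that is a sum of $n$ successive nonzero blocks, each of norm at most $c/n$. We need the following fact.

**(GM)** *Let $\mathcal Y,\mathcal Z$ be convex cones of finitely supported vectors in $E$. Suppose that, for all $n$ and all $c>1$, each cone contains $\ell^n_{1+}$-averages with constant $c$ supported arbitrarily far out. Then for every $\delta>0$ there are $y\in\mathcal Y$ and $z\in\mathcal Z$ with $\|y-z\|<\delta\|y+z\|$.*

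Here, and only here, we rely on a published proof rather than its stated conclusion. Gowers and Maurey [6, Section 3] prove (GM) for block subspaces. They use the subspaces only to select the averages, and they form $y$ and $z$ from these by addition and multiplication by positive scalars. Their argument therefore applies unchanged to cones.

**Proof of Theorem 6.2.** We first check, following [6, Lemma 3], that the cone generated by any normalized block sequence contains the required averages. Suppose it has none for some $n\ge2$ and $c>1$. Let $M_j$ be the supremum of the norms of sums of $n^j$ consecutive terms. Splitting such a sum into $n$ equal groups gives $M_j\le(n/c)M_{j-1}$. Hence $M_j\le(n/c)^j$, which contradicts (6.1) for large $j$. The same argument applies to every tail of the sequence.

Condition (C) is sufficient by Proposition 2.2. Conversely, let $S,T$ be convex and transversal, so that
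$$\rho B\subset(S\cap B)-(T\cap B)$$
for some $\rho>0$. Then $N(S)\cap(-N(T))=\{0\}$.

Suppose that neither set is SNC. Each then has a weakly null normal sequence in $X^*=E$, whose suprema over the set tend to $0$. A gliding hump argument gives normalized block sequences $(u_k)$ and $(w_k)$ with
$$\sup_{S\cap B}u_k\le2^{-k},\qquad\sup_{T\cap B}(-w_k)\le2^{-k}.$$

Apply (GM) to the cones generated by the terms with $k>m$, and scale so that $\max\{\|y\|,\|z\|\}=1$. Then $\|y-z\|<2\delta$ and $\|y\|\ge1-2\delta$. Since the basis is monotone, the coefficients of $y$ and $z$ in the two block sequences lie in $[0,2]$. Therefore
$$\rho(1-2\delta)\le\sup_{S\cap B}y+\sup_{T\cap B}(-y)\le2^{1-m}+2^{1-m}+2\delta .$$
This is false for small $\delta$ and large $m$. $\square$
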